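# A Determinant Proof of the Asymptotic Equivalents for Diagonally Loaded Linear Filters in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the two main theorems of Zhang, Rubio, Palomar, and Mestre on linear filters whose channel vector and noise covariance are estimated from the same samples. The setting is theirs: real or complex Gaussian noise, a bounded channel vector and covariance, a fixed positive loading factor, and a dimension comparable to the sample size. After weighting by an inverse power of the determinant, a quadratic form in the inverse loaded sample covariance matrix has exactly the law it would have if the sample covariance were a gamma-distributed multiple of the true one. The Cauchy–Schwarz inequality removes the weight and gives an explicit finite-sample bound, from which both theorems follow. The proof needs no leave-one-out expansion, integration by parts, concentration theorem, or stability analysis of the fixed-point equation, and it invokes no result of random matrix theory.**

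***Index Terms*—Asymptotic equivalents, diagonal loading, finite sample size, Gaussian integrals, Wishart matrix.**

## I. Introduction

Beamformers and portfolios are often computed from a sample mean and a diagonally loaded sample covariance matrix. When the samples are about as numerous as the sensors or assets, the errors in both estimates affect the performance of the filter. For Gaussian noise, Zhang, Rubio, Palomar, and Mestre [1] expressed this performance through six random quantities. Their Theorem 1 gives an almost sure deterministic equivalent of each, and their Theorem 2 gives the correction needed to estimate the output noise power from the data. This paper proves both theorems by a more elementary route.

### A. Literature Review

The proof in [1] rests on a lemma imported from [2], [3], which supplies the equivalents of one resolvent and of products of two resolvents. That lemma contains almost all of the difficulty. Stark and Dörnemann [4] recently gave a counterexample to an averaging lemma used in [2], and reproved the equivalents for real sample covariance matrices under moment assumptions.

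The shortest rigorous approaches we know are of two kinds. One removes a sample at a time from the resolvent, as in [5] and in the short proof of the Marchenko–Pastur theorem in [6]. The other uses Gaussian integration by parts, as in [7] and in the short proof of the Ledoit–Péché formula in [8]. To reach a deterministic equivalent, either approach needs three estimates:

1. a bound on the fluctuations of the resolvent, from a martingale, Poincaré, or concentration inequality;
2. a bound on the remainder in an approximate equation for the resolvent or its mean;
3. a comparison between the approximate and exact solutions of that equation.

Products of two resolvents are then treated by a second expansion or by differentiating in a parameter [9], [10]. Nonasymptotic relative-error bounds for more general distributions are given in [11], [12].

Our argument draws on a different line of work. Without loading, and with enough samples, the reciprocal of the quadratic form of interest has a scaled chi-square law [13]. Averaging an inverse determinant through a Gaussian integral is standard in supersymmetric and replica calculations [14], [15]. Closest in spirit is the work of Dereziński, Liang, and Mahoney [16], who obtain exact formulas by weighting the sample law with a determinant and using a Poisson sample size. They relate these formulas to independent samples in a separate asymptotic theorem.

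### B. Methodology and Contributions

We replace the three estimates above with one application of the Cauchy–Schwarz inequality. One factor is an expected determinant, which the Cauchy–Binet formula bounds. The other is a probability weighted by an inverse determinant, which equals a one-dimensional gamma integral. Their exponential growth rates cancel because of the fixed-point equation, so no approximate version of that equation ever arises. The real and complex cases are handled together.

The two-resolvent equivalents follow from the perturbation idea of [9], [10]. We perturb the deterministic equivalent and read off the corresponding loading, so that no implicit function has to be differentiated. The only other probabilistic estimate is a fourth-moment bound for a single Gaussian vector.

The limit theorems are those of [1]. Our contribution is the proof, together with the explicit bound of Proposition 1. We have not found this way of removing the determinant weight in earlier work.

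### C. Organization of the Paper

Section II describes the model and the quantities to be analyzed. Section III states the results, and Section IV discusses their scope. The Appendix contains the proofs.

### D. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We set $\beta=1/2$ in the real case and $\beta=1$ in the complex case. A standard Gaussian variable in $\mathbb F$ is centered, has unit variance, and is circularly symmetric if $\mathbb F=\mathbb C$. The superscripts $T$, $*$, and $H$ denote transpose, conjugate, and conjugate transpose. The Euclidean and spectral norms are written $\|\cdot\|$, and $\succeq$, $\succ$ refer to the positive semidefinite order. For scalar sequences, $a\asymp b$ means that $a-b\to0$ almost surely.

## II. Problem Formulation

### A. Signal Model

The $N\ge2$ observations of dimension $M$ are the columns of

$$\mathbf Y=\mathbf h\mathbf s^T+\mathbf R^{1/2}\mathbf Z. \tag{1}$$

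All entries lie in $\mathbb F$. The channel vector $\mathbf h$, the noise covariance $\mathbf R\succeq\mathbf 0$, and the training sequence $\mathbf s$ are deterministic, with $\|\mathbf s\|^2=N$.

The channel estimate is $\hat{\mathbf h}=\mathbf Y\mathbf s^*/N=\mathbf h+\mathbf v$, where $\mathbf v=\mathbf R^{1/2}\mathbf Z\mathbf s^*/N$. Let $\mathbf W=\mathbf I-\mathbf s^*\mathbf s^T/N$, an orthogonal projection of rank $n=N-1$. The residual is $\mathbf Y-\hat{\mathbf h}\mathbf s^T=\mathbf R^{1/2}\mathbf Z\mathbf W$. The sample covariance matrix and its loaded inverse are therefore

$$\mathbf S=\frac1N\mathbf R^{1/2}\mathbf Z\mathbf W\mathbf Z^H\mathbf R^{1/2},\qquad \mathbf Q=(\mathbf S+\rho\mathbf I)^{-1}. \tag{2}$$

In [1], $\mathbf R$ and $\mathbf S$ are denoted by $\mathbf R_n$ and $\hat{\mathbf R}_{n,\mathsf{SCM}}$.

### B. Design Criteria

The filter is a multiple of $\mathbf Q\hat{\mathbf h}$. Every criterion analyzed in [1] is a function of

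$$\begin{aligned}
\xi_1&=\mathbf h^H\mathbf Q\mathbf h, &\xi_2&=\mathbf h^H\mathbf Q\mathbf v, &\xi_3&=\mathbf v^H\mathbf Q\mathbf v,\\
\xi_4&=\mathbf h^H\mathbf{QRQ}\mathbf h, &\xi_5&=\mathbf h^H\mathbf{QRQ}\mathbf v, &\xi_6&=\mathbf v^H\mathbf{QRQ}\mathbf v.
\end{aligned}\tag{3}$$

For example, the output signal-to-noise ratio is $|\xi_1+\xi_2|^2/(\xi_4+2\operatorname{Re}\xi_5+\xi_6)$. The plug-in quantities $\xi_{4,\mathsf{cnv}},\xi_{5,\mathsf{cnv}},\xi_{6,\mathsf{cnv}}$ are obtained from the second row of (3) by replacing $\mathbf{QRQ}$ with $\mathbf{QSQ}$.

## III. Main Results

### A. Assumptions and Further Definitions

We use the assumptions of [1].

(A1) The norms $\|\mathbf R\|$ and $\|\mathbf h\|$ are bounded uniformly in the dimension.

(A2) The entries of the $M\times N$ matrix $\mathbf Z$ are independent standard Gaussian variables in $\mathbb F$.

Limits are taken as $M,N\to\infty$ with $0<\liminf M/N\le\limsup M/N<\infty$. As in [1, Lemma 3], the loading factor $\rho>0$ is fixed. The matrix $\mathbf R$ may be singular, and $M$ may exceed $N$.

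Since $\mathbf W$ is a projection of rank $n$, the definitions [1, (28), (29)] read

$$\mathbf T=(\tilde\delta\mathbf R+\rho\mathbf I)^{-1},\qquad \delta=\frac1N\operatorname{tr}[\mathbf{RT}],\qquad \tilde\delta=\frac{n/N}{1+\delta}, \tag{4}$$

$$\gamma=\frac1N\operatorname{tr}[(\mathbf{RT})^2],\qquad \tilde\gamma=\frac{n/N}{(1+\delta)^2}=\frac{\tilde\delta}{1+\delta}. \tag{5}$$

System (4) has exactly one solution with $\tilde\delta>0$, because $\tilde\delta+\frac1N\operatorname{tr}[\tilde\delta\mathbf R(\tilde\delta\mathbf R+\rho\mathbf I)^{-1}]$ increases continuously from $0$ to $\infty$ with $\tilde\delta$.

We have $0\le\delta\le M\|\mathbf R\|/(N\rho)$. Hence $\delta$ is bounded, and $\tilde\delta,\tilde\gamma\in(0,1]$ are bounded away from zero. Also, $\mathbf 0\preceq\tilde\delta\mathbf{RT}\preceq\mathbf I$ gives $\tilde\delta\gamma\le\delta$, so that

$$\frac1{1+\delta}\le1-\gamma\tilde\gamma\le1. \tag{6}$$

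We also need the classical independence of the sample mean and covariance, which is used in [1] as well.

*Lemma 1:* Under (A2),

$$\mathbf S=\frac1N\mathbf R^{1/2}\mathbf Z_1\mathbf Z_1^H\mathbf R^{1/2},\qquad \mathbf v=\mathbf R^{1/2}\mathbf g,$$

where the $M\times n$ matrix $\mathbf Z_1$ and the vector $\sqrt N\mathbf g$ are independent and have independent standard Gaussian entries.

*Proof:* Choose a unitary matrix $\mathbf U$ over $\mathbb F$ with last column $\mathbf s^*/\sqrt N$. Then $\mathbf W=\mathbf U\operatorname{diag}(\mathbf I_n,0)\mathbf U^H$, and $\mathbf{ZU}=[\mathbf Z_1,\sqrt N\mathbf g]$ has the same law as $\mathbf Z$. ■

### B. A Finite-Sample Bound

The following inequality is the core of the proof. It does not require (A1) or any relation between $M$ and $N$.

*Proposition 1:* Assume (A2). Let $\mathbf A\succ\mathbf 0$ be a deterministic matrix over $\mathbb F$, put

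$$\tau=\frac{n}{N+\operatorname{tr}[\mathbf R\mathbf A^{-1}]},\qquad \mathbf B=\mathbf A-\tau\mathbf R, \tag{7}$$

and suppose that $\mathbf B\succ\mathbf 0$. For every deterministic $\mathbf u\in\mathbb F^M$ and every $0<\varepsilon\le1$,

$$\Pr\Big(\big|\mathbf u^H(\mathbf S+\mathbf B)^{-1}\mathbf u-\mathbf u^H\mathbf A^{-1}\mathbf u\big|>\varepsilon\,\mathbf u^H\mathbf A^{-1}\mathbf u\Big)\le2\sqrt n\,e^{-N\tau\varepsilon^2/48}. \tag{8}$$

*Proof:* See Appendix A. ■

For $\mathbf A=\mathbf T^{-1}$, (4) gives $\tau=\tilde\delta$ and $\mathbf B=\rho\mathbf I$. In this case (8) compares $\mathbf Q$ with $\mathbf T$.

### C. Asymptotic Equivalents of the Quantities in (3)

*Theorem 1 ([1, Theorem 1]):* Under (A1)–(A2), for fixed $\rho>0$ and in the regime of Section III-A, $\xi_i\asymp\bar\xi_i$ for $i=1,\dots,6$, where

$$\begin{aligned}
\bar\xi_1&=\mathbf h^H\mathbf T\mathbf h, &\bar\xi_2&=0, &\bar\xi_3&=\delta,\\
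\bar\xi_4&=\frac{\mathbf h^H\mathbf R^{1/2}\mathbf T^2\mathbf R^{1/2}\mathbf h}{1-\gamma\tilde\gamma}, &\bar\xi_5&=0, &\bar\xi_6&=\frac{\gamma}{1-\gamma\tilde\gamma}.
\end{aligned}$$

*Proof:* See Appendix C. ■

### D. Consistent Estimators

Let $D=\frac1N\operatorname{tr}[\mathbf{SQ}]$. Since $\mathbf S$ has rank at most $n$, we have $0\le D<n/N$. The estimator of $\delta$ and the correction factor in [1] are

$$\hat\delta=\frac{D}{n/N-D},\qquad b=\Big(\frac1N\operatorname{tr}[\mathbf W(\mathbf I+\hat\delta\mathbf W)^{-2}]\Big)^{-1}=\frac Nn(1+\hat\delta)^2. \tag{9}$$

*Theorem 2 ([1, Lemma 2 and Theorem 2]):* Under the assumptions of Theorem 1,

$$\hat\delta\asymp\delta,\qquad b\,\xi_{4,\mathsf{cnv}}\asymp\bar\xi_4,\qquad \xi_{5,\mathsf{cnv}}\asymp0,\qquad b\,\xi_{6,\mathsf{cnv}}\asymp\bar\xi_6.$$

The same conclusions hold with $\hat\delta=D/(1-D)$.

*Proof:* See Appendix D. ■

## IV. Conclusions and Discussion

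We have derived both main theorems of [1], under their original assumptions, from the single inequality (8). The proof also explains the fixed-point equation: it is the normalization for which the weighted gamma integral in (13) concentrates at $1$.

The argument uses Gaussianity through an exact identity in law, and it uses the fact that $\mathbf W$ is a projection. Both are hypotheses of the theorems in [1]. We make no claim about the non-Gaussian data of [4], [11], [12] or the general sample weights of [3], for which resolvent methods remain the appropriate tool.

## Appendix

### A. Proof of Proposition 1

We first normalize. Put $\mathbf P=\tau\mathbf A^{-1/2}\mathbf R\mathbf A^{-1/2}$ and $m=N\tau>0$. By (7) and $\mathbf B\succ\mathbf 0$,

$$\mathbf 0\preceq\mathbf P\prec\mathbf I,\qquad \operatorname{tr}\mathbf P=n-m. \tag{10}$$

By Lemma 1, $\mathbf A^{-1/2}(\mathbf S+\mathbf B)\mathbf A^{-1/2}$ has the same law as

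$$\mathbf G=\mathbf I-\mathbf P+\frac1m\mathbf P^{1/2}\mathbf Z_1\mathbf Z_1^H\mathbf P^{1/2}.$$

It therefore suffices to bound $\Pr(|q-1|>\varepsilon)$, where $q=\mathbf u^H\mathbf G^{-1}\mathbf u$ and $\|\mathbf u\|=1$. By rotation invariance we may take $\mathbf P=\operatorname{diag}(p_1,\dots,p_M)$. We may also assume $m\ge2$, since otherwise the right side of (8) exceeds $1$.

*1) An exact identity:* Let $x=\frac1m\sum_{j=1}^n|z_j|^2$, where the $z_j$ are independent standard Gaussian variables. Its density is

$$f(y)=\frac{(\beta m)^{\beta n}}{\Gamma(\beta n)}\,y^{\beta n-1}e^{-\beta my},\qquad y>0.$$

Put $\mathbf G_x=\mathbf I-\mathbf P+x\mathbf P$ and $q_x=\mathbf u^H\mathbf G_x^{-1}\mathbf u$. For each fixed $\mathbf w$, the entries of $\mathbf Z_1^H\mathbf P^{1/2}\mathbf w$ are independent Gaussian variables of variance $\mathbf w^H\mathbf P\mathbf w$. Hence $\mathbf w^H\mathbf G\mathbf w$ and $\mathbf w^H\mathbf G_x\mathbf w$ have the same law.

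For $t\ge0$, completing the square gives

$$\pi^{-\beta M}\int_{\mathbb F^M}e^{-\mathbf w^H\mathbf G\mathbf w+2\sqrt t\operatorname{Re}(\mathbf u^H\mathbf w)}\,d\mathbf w=(\det\mathbf G)^{-\beta}e^{tq},$$

and likewise for $\mathbf G_x$. Taking expectations under the integral, by Tonelli's theorem, we obtain

$$\mathsf E\big[(\det\mathbf G)^{-\beta}e^{tq}\big]=\mathsf E\big[(\det\mathbf G_x)^{-\beta}e^{tq_x}\big].$$

Both $\mathbf G$ and $\mathbf G_x$ dominate $\mathbf I-\mathbf P\succ\mathbf 0$, so $q$, $q_x$, and the two weights are bounded. Expanding in $t$ shows that the weighted laws of $q$ and $q_x$ have the same moments. They are finite measures with compact support, so they coincide. In particular,

$$\mathsf E\big[(\det\mathbf G)^{-\beta}\mathbf 1_{\{|q-1|>\varepsilon\}}\big]=\mathsf E\big[(\det\mathbf G_x)^{-\beta}\mathbf 1_{\{|q_x-1|>\varepsilon\}}\big]. \tag{11}$$

*2) The expected determinant:* Let $\mathbf Z_J$ consist of the rows of $\mathbf Z_1$ indexed by a set $J$ of size $k$. A $k\times k$ standard Gaussian matrix has $\mathsf E|\det|^2=k!$, because distinct terms in its permutation expansion are orthogonal. By the Cauchy–Binet formula, $\mathsf E\det(\mathbf Z_J\mathbf Z_J^H)$ is thus $n!/(n-k)!$ for $k\le n$, and zero otherwise. Expanding $\det\mathbf G$ in principal minors gives

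$$\mathsf E\det\mathbf G=\frac{n!}{m^n}\sum_{|J|\le n}\frac{m^{n-|J|}}{(n-|J|)!}\prod_{i\in J}p_i\prod_{i\notin J}(1-p_i)\le\frac{n!\,e^m}{m^n}. \tag{12}$$

The inequality holds because $m^j/j!\le e^m$ and the products, summed over all $J$, equal $1$. This is a fixed-sample-size counterpart of the Poisson determinant formula in [16].

*3) Removing the weight:* The arithmetic–geometric mean inequality gives $1-p_i+p_ix\ge x^{p_i}$. By (10), it follows that $\det\mathbf G_x\ge x^{n-m}$. The eigenvalues of $\mathbf G_x$ lie between $1$ and $x$, so $|x-1|\le\varepsilon/2$ implies $|q_x-1|\le|1/x-1|\le\varepsilon$.

Apply the Cauchy–Schwarz inequality, then (11), (12), and Jensen's inequality $\mathsf E[(\det\mathbf G)^\beta]\le(\mathsf E\det\mathbf G)^\beta$. This yields

$$\begin{aligned}
\Pr(|q-1|>\varepsilon)^2
&\le\mathsf E\big[(\det\mathbf G)^\beta\big]\;\mathsf E\big[(\det\mathbf G)^{-\beta}\mathbf 1_{\{|q-1|>\varepsilon\}}\big]\\
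&\le\Big(\frac{n!\,e^m}{m^n}\Big)^{\beta}\int_{y>0,\ |y-1|>\varepsilon/2}y^{-\beta(n-m)}f(y)\,dy\\
&=\kappa_n\int_{y>0,\ |y-1|>\varepsilon/2}\big(ye^{1-y}\big)^{\beta m-1}e^{1-y}\,dy,
\end{aligned}\tag{13}$$

where $\kappa_n=(\beta^nn!)^\beta/\Gamma(\beta n)$.

We have $\kappa_n\le n$. For $\beta=1$ this is an equality. For $\beta=1/2$ it follows from $\kappa_1,\kappa_2\le1$ and $\kappa_{n+2}/\kappa_n=\sqrt{(n+1)(n+2)}/n\le(n+2)/n$.

On the domain of integration, $y-1-\log y=\int_1^y\frac{r-1}{r}\,dr\ge\varepsilon^2/12$, that is, $ye^{1-y}\le e^{-\varepsilon^2/12}$. Since $\beta m\ge1$ and $\int_0^\infty e^{1-y}dy=e$, the last line of (13) is at most

$$e\,n\,e^{-(\beta m-1)\varepsilon^2/12}\le4n\,e^{-m\varepsilon^2/24}.$$

Taking square roots proves (8). ■

### B. Two Convergence Lemmas

From here on, the assumptions of Theorem 1 are in force. The first lemma is a standard fact about a single Gaussian vector.

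*Lemma 2:* Let the vector $\mathbf a$ and the Hermitian matrix $\mathbf X$ be independent of $\mathbf g$, with norms bounded by a deterministic constant. Then $\mathbf a^H\mathbf g\asymp0$ and $\mathbf g^H\mathbf X\mathbf g\asymp\frac1N\operatorname{tr}\mathbf X$.

*Proof:* Condition on $\mathbf a$ or on $\mathbf X$. By rotation invariance, the two differences have the laws of $\|\mathbf a\|z_1/\sqrt N$ and $\frac1N\sum_{i=1}^M\lambda_i(\mathbf X)(|z_i|^2-1)$, with independent standard Gaussian $z_i$. Both have fourth moment $O(N^{-2})$. Markov's inequality and the Borel–Cantelli lemma complete the proof. ■

In particular, $\|\mathbf g\|$ and $\|\mathbf v\|$ are almost surely bounded. For matrix sequences, write $\mathbf X\simeq\mathbf X'$ if

$$\mathbf u^H\mathbf X\mathbf u\asymp\mathbf u^H\mathbf X'\mathbf u\qquad\text{for each }\mathbf u\in\{\mathbf h,\mathbf v,\mathbf g\}.$$

*Lemma 3:* We have

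$$\mathbf Q\simeq\mathbf T,\qquad \mathbf{QRQ}\simeq\frac{\mathbf{TRT}}{1-\gamma\tilde\gamma},\qquad \mathbf{QSQ}\simeq\tilde\gamma\,\mathbf{QRQ}. \tag{14}$$

*Proof:* Consider any deterministic sequence $\mathbf A\succeq\rho\mathbf I$ for which $\mathbf B\succ\mathbf 0$ in (7). Then $\tau\ge n/(N+M\|\mathbf R\|/\rho)$ is bounded away from zero, so the right side of (8) is summable. Since $\mathbf g$ is independent of $\mathbf S$, we may apply (8) conditionally on $\mathbf g$ to each $\mathbf u\in\{\mathbf h,\mathbf v,\mathbf g\}$. As $\mathbf u^H\mathbf A^{-1}\mathbf u\le\|\mathbf u\|^2/\rho$ is almost surely bounded, the Borel–Cantelli lemma gives

$$(\mathbf S+\mathbf B)^{-1}\simeq\mathbf A^{-1}. \tag{15}$$

The choice $\mathbf A=\mathbf T^{-1}$ proves $\mathbf Q\simeq\mathbf T$.

Now let $\mathbf C$ be either $\mathbf R$ or $\mathbf T^{-1}$. Both are positive semidefinite and bounded. For small $t>0$, put $\mathbf A_t=\mathbf T^{-1}+t\mathbf C\succeq\rho\mathbf I$, and define $\tau_t$ and $\mathbf B_t$ by (7). Set

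$$\eta=\frac1N\operatorname{tr}[\mathbf{RTCT}],\qquad \mathbf F=\mathbf C-\tilde\gamma\eta\,\mathbf R.$$

Below, $O(t^2)$ denotes a term of norm at most $Kt^2$, where $K$ is deterministic and independent of $M$, $N$, and $t$. We use the identity

$$(\mathbf X+\boldsymbol\Delta)^{-1}=\mathbf X^{-1}-\mathbf X^{-1}\boldsymbol\Delta\mathbf X^{-1}+\mathbf X^{-1}\boldsymbol\Delta(\mathbf X+\boldsymbol\Delta)^{-1}\boldsymbol\Delta\mathbf X^{-1}. \tag{16}$$

Together with (4), (5), and (7), it gives in turn

$$\begin{aligned}
\mathbf A_t^{-1}&=\mathbf T-t\,\mathbf{TCT}+O(t^2),\\
\tau_t&=\frac{n/N}{1+\delta-t\eta+O(t^2)}=\tilde\delta+t\tilde\gamma\eta+O(t^2),\\
\mathbf B_t&=\rho\mathbf I+t\mathbf F+O(t^2).
\end{aligned}$$

Thus $\mathbf B_t\succeq\frac\rho2\mathbf I$ for all $t$ below a threshold independent of $M$ and $N$. For such $t$, (16) gives $(\mathbf S+\mathbf B_t)^{-1}=\mathbf Q-t\,\mathbf{QFQ}+O(t^2)$. Consequently,

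$$t\,(\mathbf{QFQ}-\mathbf{TCT})=(\mathbf Q-\mathbf T)-\big((\mathbf S+\mathbf B_t)^{-1}-\mathbf A_t^{-1}\big)+O(t^2).$$

For fixed $t$, both differences on the right are $\simeq\mathbf 0$ by (15). Hence, almost surely,

$$\limsup\big|\mathbf u^H(\mathbf{QFQ}-\mathbf{TCT})\mathbf u\big|\le Kt\,\limsup\|\mathbf u\|^2,\qquad \mathbf u\in\{\mathbf h,\mathbf v,\mathbf g\}.$$

Letting $t\to0$ along a sequence yields $\mathbf{QFQ}\simeq\mathbf{TCT}$.

For $\mathbf C=\mathbf R$, we have $\eta=\gamma$ and $\mathbf F=(1-\gamma\tilde\gamma)\mathbf R$. In view of (6), this proves the second relation in (14).

For $\mathbf C=\mathbf T^{-1}$, we have $\eta=\delta$, and (5) gives $\mathbf F=\rho\mathbf I+\tilde\gamma\mathbf R$. Therefore

$$\rho\mathbf Q^2+\tilde\gamma\,\mathbf{QRQ}\simeq\mathbf T\simeq\mathbf Q=\rho\mathbf Q^2+\mathbf{QSQ},$$

which proves the third relation. ■

### C. Proof of Theorem 1

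The matrices $\mathbf R$ and $\mathbf T$ commute. Hence the first two relations in (14), with $\mathbf u=\mathbf h$, give $\xi_1\asymp\bar\xi_1$ and $\xi_4\asymp\bar\xi_4$.

With $\mathbf u=\mathbf v=\mathbf R^{1/2}\mathbf g$, the same relations and Lemma 2 give

$$\xi_3\asymp\mathbf v^H\mathbf T\mathbf v\asymp\frac1N\operatorname{tr}[\mathbf{RT}]=\delta,\qquad \xi_6\asymp\frac{\mathbf v^H\mathbf{TRT}\mathbf v}{1-\gamma\tilde\gamma}\asymp\frac{\gamma}{1-\gamma\tilde\gamma}.$$

Finally, $\xi_2$ and $\xi_5$ have the form $\mathbf a^H\mathbf g$, with $\mathbf a=\mathbf R^{1/2}\mathbf Q\mathbf h$ and $\mathbf a=\mathbf R^{1/2}\mathbf{QRQ}\mathbf h$, respectively. These vectors are independent of $\mathbf g$, and they are bounded because $\|\mathbf Q\|\le1/\rho$. Lemma 2 gives $\xi_2\asymp0$ and $\xi_5\asymp0$. ■

### D. Proof of Theorem 2

Since $\mathbf{SQ}=\mathbf I-\rho\mathbf Q$ and $\tilde\delta\mathbf{RT}=\mathbf I-\rho\mathbf T$, Lemmas 2 and 3 give

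$$D\asymp\mathbf g^H(\mathbf I-\rho\mathbf Q)\mathbf g\asymp\mathbf g^H(\mathbf I-\rho\mathbf T)\mathbf g\asymp\frac1N\operatorname{tr}[\tilde\delta\mathbf{RT}]=\tilde\delta\delta.$$

By (4), it follows that $1-D\asymp n/N-D\asymp\tilde\delta$, which is bounded away from zero. Thus $\hat\delta\asymp\delta$ for either definition of $\hat\delta$. By (5) and (9), $b$ is almost surely bounded and $b\tilde\gamma\to1$ almost surely.

The quantities $\bar\xi_4$ and $\bar\xi_6$ are bounded by (A1) and (6). The third relation in (14) and Theorem 1 therefore give

$$b\,\xi_{i,\mathsf{cnv}}\asymp b\tilde\gamma\,\xi_i\asymp\bar\xi_i,\qquad i=4,6.$$

Lastly, $\xi_{5,\mathsf{cnv}}=(\mathbf R^{1/2}\mathbf{QSQ}\mathbf h)^H\mathbf g\asymp0$ by Lemma 2, because $\|\mathbf{QSQ}\|\le1/\rho$. ■

## References

[1] M. Zhang, F. Rubio, D. P. Palomar, and X. Mestre, "Finite-sample linear filter optimization in wireless communications and financial systems," *IEEE Trans. Signal Process.*, vol. 61, 2013, doi:10.1109/TSP.2013.2277835.

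[2] F. Rubio and X. Mestre, "Spectral convergence for a general class of random matrices," *Statist. Probab. Lett.*, vol. 81, pp. 592–602, 2011.

[3] F. Rubio, X. Mestre, and D. P. Palomar, "Performance analysis and optimal selection of large minimum variance portfolios under estimation risk," *IEEE J. Sel. Topics Signal Process.*, vol. 6, pp. 337–350, 2012.

[4] T. Stark and N. Dörnemann, "Quantitative resolvent calculus for sample covariance matrices," arXiv:2610.33087, 2026.

[5] C. Louart and R. Couillet, "Concentration of measure and large random matrices with an application to sample covariance matrices," arXiv:1805.08295, 2018.

[6] P. Yaskov, "A short proof of the Marchenko–Pastur theorem," *C. R. Math.*, vol. 354, no. 3, pp. 319–322, 2016.

[7] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur, "A new approach for capacity analysis of large dimensional multi-antenna channels," arXiv:cs/0612076, 2006.

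[8] F. Benaych-Georges, "A short proof of Ledoit–Péché's RIE formula for covariance matrices," arXiv:2201.05690, 2022.

[9] E. Dobriban and S. Wager, "High-dimensional asymptotics of prediction: Ridge regression and classification," *Ann. Statist.*, vol. 46, no. 1, pp. 247–279, 2018.

[10] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Ann. Statist.*, vol. 50, no. 2, pp. 949–986, 2022.

[11] C. Cheng and A. Montanari, "Dimension free ridge regression," arXiv:2210.08571, 2022.

[12] T. Misiakiewicz and B. Saeed, "A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator," arXiv:2403.08938, 2024.

[13] J. Capon and N. R. Goodman, "Probability distributions for estimators of the frequency-wavenumber spectrum," *Proc. IEEE*, vol. 58, no. 10, pp. 1785–1786, 1970.

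[14] C. Recher, M. Kieburg, T. Guhr, and M. R. Zirnbauer, "Supersymmetry approach to Wishart correlation matrices: Exact results," arXiv:1012.1234, 2010.

[15] J. Bun, J.-P. Bouchaud, and M. Potters, "Cleaning large correlation matrices: Tools from random matrix theory," arXiv:1610.08104, 2016.

[16] M. Dereziński, F. Liang, and M. W. Mahoney, "Exact expressions for double descent and implicit regularization via surrogate random design," arXiv:1912.04533, 2019.
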